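# Which Step Sizes Keep Adaptive Bandwidth Sharing Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Bandwidth-sharing and Scheduling (ABS) policy of George and Joseph tracks each client's quality deficit in a virtual queue, and moves bandwidth between operators by gradient steps of constant size $\eta$. We ask which step sizes keep these queues stable, assuming i.i.d. traffic and concave quality functions with bounded values and slopes. No constant step works on all strictly feasible instances. On one instance with four clients, for every choice of parameters, ABS almost surely falls into a permanent oscillation that starves every client half of the time. The expected time to this collapse is $e^{\Theta(1/\eta)}$ when the other parameters are fixed. We then let the step be a function $\eta(q)$ of the queue size $q$, with $q\eta(q)$ eventually monotone, and find a necessary and sufficient condition for stability on every strictly feasible instance. For $\eta(q)=q^{-\gamma}$ the condition is $1<\gamma\le2$. Finally, we give a time-invariant step rule that stores one extra number. Under strict feasibility with unknown slack $\epsilon$, it meets the long-run quality guarantee exactly. For a parameter $V\ge1$, it comes within $O(1/V)$ of the best static sharing, with mean queue $O(V/\epsilon)$.

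**Index Terms:** Bandwidth sharing, Quality of Experience, real-time traffic, virtual queues, step size, stability.

## I. Introduction

Real-time video needs radio resources at the moment its packets arrive, and an operator that is short of them in one region may have a surplus in another. Operators can therefore gain by lending timeslots to each other. George and Joseph [1] proposed the ABS policy for doing so with little coordination. Each operator schedules its own clients using virtual queues, or *debts*, which record how far a client has fallen behind a 95% quality guarantee. Once per hyperperiod, the operators adjust the sharing by a gradient step built from the Lagrange multipliers of their scheduling problems.

In [1] the step size is a constant, and simulations are used to weigh speed against accuracy. However, the step size also closes a feedback loop. The multipliers grow with the debts, so large debts cause large moves in the sharing. A large move can deprive other clients of bandwidth and create more debt. This paper asks which step sizes keep that loop stable.

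### A. Main Contributions

1. We exhibit a strictly feasible instance on which ABS almost surely violates the quality guarantee for every constant step (Theorem 1). This contradicts the feasibility claim of [1, Theorem 1]. For small steps the failure takes exponentially long to appear.
2. We characterize the debt-dependent steps that are stable on all strictly feasible instances, among those with $q\eta(q)$ eventually monotone (Theorem 2). The natural analogue of the Robbins–Monro divergence condition is necessary but not sufficient.
3. We propose dividing the step by a slowly leaking record of the peak debt. On strictly feasible instances, this recovers the QoE–backlog bounds known for controllers that observe the traffic before acting (Theorem 3).

### B. Organization of the paper

Section II reviews earlier work, and Section III gives the model. Section IV treats constant and debt-dependent steps. Section V presents the new policy, and Section VI concludes. All results are analytical, and the proofs are in the appendices.

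## II. Related Work

### A. Debt-based scheduling

Debt-based scheduling of real-time traffic goes back to Hou, Borkar and Kumar [2]. The drift-plus-penalty method [3] gives an $O(1/V)$ utility gap and an $O(V/\epsilon)$ mean backlog when each decision is made after the current state is seen. In ABS the sharing is fixed beforehand, so this theory does not apply directly.

### B. Virtual queues with gradient steps

The closest positive results are by Yu, Neely and Wei. In [4], a constant step gives an $[O(1/V),O(V)]$ tradeoff for an energy harvesting device. That problem has a single constraint, and a large queue pushes the decision towards zero power, which is always safe.

For general stochastic constraints, [5] adds a linearized correction to the queue update. With parameters tuned to a horizon $n$, it obtains $O(\sqrt n)$ regret and violation. With fixed parameters, its violation bound grows linearly in time [5, Corollary 2]. Other methods confine the multipliers to a set computed from a Slater point [6], or regularize them [7].

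Sinha and Vaze [8] use decreasing AdaGrad steps. Yu, Lee and Lee [9] obtain $O(\sqrt n)$ regret and $O(\sqrt n\log n)$ violation for stochastic constraints without Slater's condition. These methods have vanishing average regret, which we do not claim for fixed $V$. Our rule instead keeps the expected cumulative violation bounded for all time, and it uses neither a clock nor the value of the slack.

### C. Instability and normalized steps

In queue-based random access, slowly varying weights give stability [10], while aggressive weights can destroy it [11]. Baelde [12] studies a different instability of primal-dual learning, caused by periodic forcing. We know of no earlier characterization like Theorem 2.

Dividing a step by a running maximum is an idea from AdaMax [13] and AMSGrad [14]. Our exponential drift estimates follow the method of Hajek [15].

## III. System Model

We use the model of [1], with lighter notation.

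**Sites and time:** A set $\mathcal O$ of operators serves a set $\mathcal R$ of regions. A pair $v=(i,r)$ of an operator and a region is a *site*. Each site has finitely many clients and owns $T$ divisible timeslots per period. Hyperperiod $t=0,1,\dots$ is a set $\mathcal P_t$ of $H$ consecutive periods.

**Traffic and quality:** The state $\omega(k)$ of period $k$ lists the channels and the packet arrivals $A_n\in\{0,1\}$. The states are i.i.d. A packet of client $n$ that receives $\tau_n\ge0$ timeslots has quality $Q_n(\tau_n,\omega)$. This function is concave and increasing in $\tau_n$. Its slope and its value at zero are bounded uniformly in $\omega$. The total QoE and the deficit of client $n$ in a period are

$$u=\sum_n A_nQ_n,\qquad y_n=A_n\big[(Q_{min}+\alpha-Q_n)_+-0.05\alpha\big],$$

where $\alpha>0$. Let $\Delta$ bound the range of $u$, and let $Y$ bound the Euclidean norm $\|y\|$, over all states and possible schedules.

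**Quality percentile guarantee:** The debts evolve as

$$P(k+1)=\big(P(k)+y(k)\big)_+ .\tag{1}$$

Call a packet *bad* if its quality is below $Q_{min}$. A bad packet has $y_n\ge0.95\alpha$, and every packet has $y_n\ge-0.05\alpha$. Hence, over the first $k$ periods, client $n$ has

$$\#\text{bad packets}\le0.05\cdot\#\text{packets}+P_n(k)/\alpha.\tag{2}$$

The *guarantee holds* if, for every client, the limit superior of the fraction of bad packets is at most $0.05$.

### A. Bandwidth Sharing Model

Operator $j$ assigns $S_r^{j\to i}\ge0$ timeslots to operator $i$ in region $r$. The set $\Omega$ of admissible sharing vectors is defined by

$$\sum_iS_r^{j\to i}\le T,\qquad\Big|\sum_rS_r^{j\to i}-\sum_rS_r^{i\to j}\Big|\le\zeta^{(i,j)}.$$

Its diameter is at most $D=T\sqrt{2|\mathcal O||\mathcal R|}$. Site $v=(i,r)$ can schedule $x_v(S)=\sum_jS_r^{j\to i}$ timeslots. We write $S^{NO}$ for the vector in which each site keeps its own $T$ timeslots.

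A *static policy* uses a fixed $S^\circ\in\Omega$ and a possibly randomized schedule that depends only on the current state. Denote its QoE and deficits by $u^\circ$ and $y^\circ$. It has *slack* $\epsilon$ if $\mathbb Ey_n^\circ\le-\epsilon$ for all $n$. Let $U^*$ be the supremum of $\mathbb Eu^\circ$ over static policies with $\mathbb Ey^\circ\le0$.

An instance is *strictly feasible* if some static policy has slack $\epsilon>0$. Every client then has a positive arrival rate, so by (2) the guarantee holds almost surely if $P(k)/k\to0$ almost surely.

## IV. Choosing the Step Size

### A. The ABS Policy

Fix $V>0$. In period $k\in\mathcal P_t$, ABS chooses the schedule by solving

$$\max_{\tau\ge0}\ Vu-\langle P(k),y\rangle\quad\text{s.t.}\quad\sum_{n\text{ at }v}\tau_n\le x_v(S_t)\ \text{ for all }v.\tag{3}$$

The optimal value is a sum of concave nondecreasing functions of the $x_v$. Let $\lambda_v(k)$ be its right derivative in $x_v$. This is the optimal Lagrange multiplier of site $v$, or the least one if there are several.

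Put $g_{t,v}=\sum_{k\in\mathcal P_t}\lambda_v(k)$, and define the vector $g_t$ by $\langle g_t,S\rangle=\sum_vg_{t,v}x_v(S)$. With $\Pi_\Omega$ denoting Euclidean projection, the sharing is updated by

$$S_{t+1}=\Pi_\Omega(S_t+\eta_tg_t).\tag{4}$$

The policy starts from $S^{NO}$ with zero debts. In [1], $\eta_t$ is a constant.

Let $P_t$ be the debt vector at the start of hyperperiod $t$. We measure its size by

$$q_t=\big(1+V^2+\|P_t\|^2\big)^{1/2}.$$

The policy is *stable* if $\limsup_m\frac1m\sum_{t<m}\mathbb Eq_t<\infty$. This is the usual notion of strong stability [3].

### B. Constant Steps

All our negative results use one family of instances, $\mathcal I(\sigma,T,\pi)$. There are two operators and two regions, and $\zeta^{(i,j)}=0$. Each site has one client, who receives a packet in every period. The sites form two classes,

$$\mathcal A=\{(1,1),(2,2)\},\qquad\mathcal B=\{(1,2),(2,1)\}.$$

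A client's channel is *faded* ($c=1$) or *good* ($c=3$), independently across clients and periods. The fading probability is $\pi$ in $\mathcal A$ and $1/200$ in $\mathcal B$. Finally,

$$Q=\sigma c\tau/T,\qquad Q_{min}=1.3\sigma,\qquad\alpha=0.2\sigma.$$

Let $S^{\mathcal A}\in\Omega$ give all $2T$ timeslots of each region to its site in $\mathcal A$, and define $S^{\mathcal B}$ likewise. The sharing $(S^{NO}+S^{\mathcal A})/2$ has slack $0.005\sigma$, so every instance in the family is strictly feasible. In $\mathcal I(1,1,1/200)$, even without sharing, only 0.5% of the packets are bad.

**Theorem 1.** *Run ABS on $\mathcal I(1,1,1/200)$ with any constant step $\eta>0$, any $V>0$ and any $H\ge1$. Almost surely there is a first hyperperiod $N$ from which $S_t$ alternates between $S^{\mathcal A}$ and $S^{\mathcal B}$ forever. Thus half of each client's packets are bad in the long run, and all debts grow linearly. For fixed $V$ and $H$,*

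$$\ln\mathbb EN=\Theta(1/\eta)\qquad\text{as }\eta\to0.$$

The proof is in Appendix B. The drift argument in [1] takes $\|g_t\|^2$ to be bounded by a constant, whereas $g_t$ can grow linearly with the debts. The lower bound on $\mathbb EN$ shows why simulations with a small step need not reveal the problem.

### C. Debt-Dependent Steps

Now let $\eta_t=\eta(q_t)$. Since $\|g_t\|=O(q_t)$, the quantity $a(q)=q\,\eta(q)$ controls how far the sharing can move in one hyperperiod.

**Theorem 2.** *Fix $V>0$ and $H\ge1$. Let $\eta:[1,\infty)\to(0,\infty)$ be measurable, with $a(q)=q\eta(q)$ monotone for large $q$. Then ABS with steps $\eta(q_t)$ is stable on every strictly feasible instance if and only if*

$$\lim_{q\to\infty}a(q)=0\qquad\text{and}\qquad\lim_{\rho\to\infty}\int_\rho^{e^{\beta\rho}}a(q)\,dq=\infty\ \text{ for every }\beta>0.\tag{5}$$

*Under (5), the guarantee also holds almost surely on every such instance.*

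The proof is in Appendix C. In particular, $\eta(q)=\eta_0q^{-\gamma}$ is stable on all strictly feasible instances exactly when $1<\gamma\le2$, whatever the value of $\eta_0>0$. Dividing the gradient by the debt size, which is the case $\gamma=1$, is not enough.

The second condition has a simple reading. A run of bad channels can raise the debt to $\rho$, with probability exponentially small in $\rho$. If the sharing is wrong at that moment, it must be corrected before the debt becomes exponentially large. Otherwise this rare event dominates the mean.

That condition is strictly stronger than $\int^\infty a=\infty$, the analogue of the Robbins–Monro condition [16]. For example, let $\rho_1=1$ and $\rho_{j+1}=e^{\rho_j}$, and put $a=1/\rho_{j+1}$ on $[\rho_j,\rho_{j+1})$. Each of these intervals contributes between $1/2$ and $1$ to the integral. So the integral diverges, but (5) fails.

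## V. Our Proposed Policy: Peak-Normalized ABS

Theorem 2 concerns stability alone. To control the QoE as well, we let the step fall at once when the debts rise, but recover only slowly.

> **Algorithm 1: Peak-normalized ABS (P-ABS)**
>
> Start from any $S_0\in\Omega$, $P_0\ge0$ and $G_0\ge q_0^2$. In hyperperiod $t$:
>
> 1. In each period, schedule by (3) and update the debts by (1).
> 2. Update the sharing by (4), with $\eta_t=2D^2/G_t$.
> 3. Set $G_{t+1}=\max\{q_{t+1}^2,\ G_t-1\}$.

The default start is $S_0=S^{NO}$, $P_0=0$ and $G_0=1+V^2$. Compared with ABS, each operator reports one more number per hyperperiod, the sum of its squared debts.

### A. Optimality of P-ABS

**Theorem 3.** *Suppose that some static policy has slack $\epsilon>0$. For every $V>0$ and every initial state, P-ABS meets the guarantee almost surely, and*

$$\sup_t\mathbb EG_t\le CG_0,\qquad\limsup_{t\to\infty}\mathbb EG_t\le C(1+V^2).\tag{6}$$

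*Moreover, for every set $\mathcal W$ of $m$ consecutive hyperperiods,*

$$\frac1{mH}\sum_{t\in\mathcal W}\sum_{k\in\mathcal P_t}\mathbb Eu(k)\ge U^*-\frac{B+CG_0/m}{HV},\tag{7}$$

$$\frac1m\sum_{t\in\mathcal W}\mathbb E\|P_t\|_1\le\frac{V\Delta}{\epsilon}+\frac{B+CG_0/m}{H\epsilon}.\tag{8}$$

*The constant $B$ depends only on $H$, $T$, $Y$, the number of sites and the bound on the slopes. The constant $C$ depends only on the instance, $\epsilon$ and $H$.*

The proof is in Appendix D. As $m\to\infty$, (7) and (8) take the form of the drift-plus-penalty bounds of [3], with a QoE gap that does not depend on $\epsilon$. From the default start with $V\ge1$, the gap is $O(1/V)$ on every window of $V^2$ or more hyperperiods. By (2) and (6), the expected excess of bad packets over the 5% allowance is then $O(V)$, uniformly in time. The second bound in (6) shows that the policy recovers from any initial burst of debt.

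The proofs of Theorem 3 and of sufficiency in Theorem 2 use the scheduling problem only through (9) and (10) below. They therefore also apply to online convex optimization on a compact convex set with i.i.d., bounded, Lipschitz losses and constraints, under Slater's condition. There $H=1$, $-u$ is the loss, $y$ is the constraint vector, and $g_t$ is a supergradient of $Vu-\langle P_t,y\rangle$.

## VI. Conclusion

In ABS, the step size decides whether the quality guarantee survives in the long run. A constant step can fail with probability one. Subject to eventual monotonicity, (5) describes exactly the debt-dependent steps that are always stable. One number of memory is enough to secure near-optimal QoE as well. We leave open whether a step that depends only on the current debt size can achieve both (7) and (8) with $B$ independent of $\epsilon$.

## Appendix A: Two Drift Lemmas

Write $\mathbb E_t$ for expectation given the history before hyperperiod $t$. If $\kappa$ bounds the slopes of the qualities, then $0\le\lambda_v(k)\le\kappa(V+\|P_t\|+HY)$ for $k\in\mathcal P_t$. Hence

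$$|q_{t+1}-q_t|\le HY,\qquad\|g_t\|\le\Gamma q_t,\tag{9}$$

where $\Gamma$ depends only on $\kappa$, $H$, $Y$ and the number of sites.

Fix a static policy and run it on the same states. Concavity of the value of (3) gives

$$\langle g_t,S_t-S^\circ\rangle\le\sum_{k\in\mathcal P_t}\big[V(u(k)-u^\circ(k))-\langle P(k),y(k)-y^\circ(k)\rangle\big].\tag{10}$$

Define

$$d_t=\tfrac12\|S_t-S^\circ\|^2,\qquad X_t=\sum_{k\in\mathcal P_t}\big[V(u(k)-u^\circ(k))+\langle P_t,y^\circ(k)\rangle\big].$$

**Lemma 1.** *For any positive steps,*

$$\frac{q_{t+1}^2-q_t^2}2+\frac{d_{t+1}-d_t}{\eta_t}\le X_t+\frac{H^2Y^2}2+\frac{\eta_t\Gamma^2q_t^2}2.$$

*Proof.* Projection is nonexpansive, so

$$(d_{t+1}-d_t)/\eta_t\le\langle g_t,S_t-S^\circ\rangle+\eta_t\|g_t\|^2/2.$$

Squaring (1) gives

$$(q_{t+1}^2-q_t^2)/2\le\sum_{k\in\mathcal P_t}\langle P(k),y(k)\rangle+HY^2/2.$$

Add these and use (9) and (10). The terms $\langle P(k),y(k)\rangle$ cancel. Replacing $P(k)$ by $P_t$ in the remaining terms costs at most $H(H-1)Y^2/2$. ∎

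When the static policy has slack $\epsilon>0$, put

$$\nu=H\epsilon/8,\qquad\xi_t=X_t/q_t+2\nu,\qquad\bar q=2(1+V)+2V\Delta/\epsilon.$$

Then $|\xi_t|\le b:=H(\Delta+Y)+2\nu$. Let $\theta=\nu/b^2$. None of $\nu,b,\theta$ depends on $V$.

**Lemma 2.** *(a) If $q_t\ge\bar q$ and $w\in[0,1]$ is determined by the history, then $\mathbb E_te^{\theta w\xi_t}\le1-\theta\nu w$.*

*(b) For $\rho'\ge\rho\ge\bar q$, integers $s\ge0$ and $j\ge1$, and real $h$,*

$$\Pr\Big\{\rho\le q_l\le\rho'\text{ for }s\le l<s+j,\ \ \sum_{l=s}^{s+j-1}q_l\xi_l\ge h\Big\}\le e^{-\theta(h+\nu\rho j)/\rho'}.$$

*Proof.* We have $\mathbb E_tX_t\le H(V\Delta-\epsilon\|P_t\|_1)$ and $\|P_t\|_1\ge q_t-1-V$. So $q_t\ge\bar q$ implies $\mathbb E_t\xi_t\le-2\nu$. Part (a) follows from $e^z\le1+z+z^2$ for $|z|\le1$.

Apply (a) successively with $w=q_l/\rho'$. The product over $l$ of $\mathbf 1\{\rho\le q_l\le\rho'\}e^{\theta q_l\xi_l/\rho'}$ then has mean at most $e^{-\theta\nu\rho j/\rho'}$. Markov's inequality gives (b). ∎

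## Appendix B: Proof of Theorem 1

In $\mathcal I(\sigma,T,\pi)$ each client uses all the timeslots of its site. With $c$ denoting its current channel,

$$y_v=\sigma\big[(1.5-cx_v/T)_+-0.01\big],\qquad\lambda_v=\frac{\sigma c}T\big(V+P_v\mathbf 1\{cx_v<1.5T\}\big).\tag{11}$$

We drop the index $t$ from $g_{t,v}$, and write $g_{\mathcal A}$ and $g_{\mathcal B}$ for its sums over the two classes.

**Lemma 3.** *The following statements hold, as do those with the classes exchanged.*

*(a) On $\Omega$, $x_v+x_w\le2T$ for $v\in\mathcal A$ and $w\in\mathcal B$. Within a class, the two values of $x$ differ by at most $T$.*

*(b) If $S_t=S^{NO}$ and all four $g_v$ are equal, then $S_{t+1}=S^{NO}$.*

*(c) If $\eta_t(g_v-g_w)\ge2T$ for all $v\in\mathcal A$ and $w\in\mathcal B$, then $S_{t+1}=S^{\mathcal A}$.*

*(d) If $T=1$ and $\eta_t(g_{\mathcal A}-g_{\mathcal B})\ge16$, then under $S_{t+1}$ we have $x\ge1/2$ on $\mathcal A$ and $x\le1/2$ on $\mathcal B$.*

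When the conclusion of (d) holds, we say that $\mathcal A$ *leads*.

*Proof.* (a) Sites of different classes have a region or an operator in common. Each region has $2T$ timeslots, and by balance each operator receives at most $2T$ in total. Sites of the same class have the form $(i,r)$ and $(j,r')$ with $i\ne j$ and $r\ne r'$. Balance gives

$$x_{(j,r')}\ge S_{r'}^{i\to j}\ge S_r^{j\to i}-S_r^{i\to j}\ge S_r^{j\to i}+S_r^{i\to i}-T=x_{(i,r)}-T.$$

(b), (c) The set $\Omega$ lies in a product of four triangles $\{p_1,p_2\ge0,\ p_1+p_2\le T\}$. In each triangle, $p_1$ goes to a site of $\mathcal A$ and $p_2$ to a site of $\mathcal B$. A point with $p_1+p_2=T$ is restored by projection after equal nonnegative amounts are added to both coordinates. A point with $p_2\ge0$ and $p_1-p_2\ge T$ projects to $(T,0)$. So the projection onto the product is $S^{NO}$ in (b) and $S^{\mathcal A}$ in (c). Both lie in $\Omega$, so they are also the projections onto $\Omega$.

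(d) The optimality condition for the projection gives $\eta_t\langle g_t,S^{\mathcal A}-S_{t+1}\rangle\le D^2=8$. Let $z=\max_{v\in\mathcal A}x_v(S_{t+1})$. By (a), the inner product is at least $(2-z)(g_{\mathcal A}-g_{\mathcal B})$. Hence $z\ge3/2$, and (a) gives the claim. ∎

Now let $\sigma=T=1$, and put $M=6V+5H+16/\eta$. Call a class *short* if both of its sites have $x\le1$. By Lemma 3(a), some class is always short. Over a hyperperiod, a debt falls by at most $0.01H$. It rises by at least $0.49H$ if its class is short and faded throughout.

**Lemma 4.** *Suppose that both debts of a class are at least $M$ at the start of a hyperperiod.*

*(a) If $cx\le1$ on that class and $cx\ge3/2$ on the other throughout the hyperperiod, then the first class next receives all the timeslots.*

*(b) If that class is short, then some choice of channels for the hyperperiod makes one of the two classes lead in the next.*

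*Proof.* Let the class be $\mathcal A$.

(a) Its debts do not fall during the hyperperiod. By (11), $g_v\ge H(V+M)$ on $\mathcal A$ and $g_w\le3HV$ on $\mathcal B$. Apply Lemma 3(c).

(b) Fade $\mathcal A$ throughout, so that $g_{\mathcal A}\ge2HM$. Let $\mathcal B_0$ consist of the sites of $\mathcal B$ with $x<1/2$. Give them a common channel $c$, and give the rest of $\mathcal B$ the good channel. Let $p$ be $H$ times the total debt of $\mathcal B_0$ at the start. Debts change by at most $1.5$ per period, so (11) gives

$$|g_{\mathcal B}-cp|\le6HV+5H^2.$$

The value $g_{\mathcal A}$ does not depend on $c$, and at least one of $p$ and $3p$ differs from it by $g_{\mathcal A}/2$ or more. For that choice of $c$,

$$|g_{\mathcal A}-g_{\mathcal B}|\ge H(M-6V-5H)\ge16/\eta.$$

Apply Lemma 3(d). ∎

**The trap.** Consider the states in which one class has all the timeslots and debts at least $M+H$, while the other class has debts at least $M$. Whatever the channels, $cx\ge2$ on the first class and $cx=0$ on the second. By Lemma 4(a), the second class next receives everything. Meanwhile its debts rise by $1.49H$, and those of the first class fall by $0.01H$.

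The new state is of the same kind, with the roles exchanged. So the sharing alternates forever, and every debt grows at an average rate of $0.74$ per period.

**Entering the trap.** From any state, we prescribe channels in three stages.

1. Fade all clients for $\lceil20M\rceil$ hyperperiods. One class, say $\mathcal A$, is short in at least half of them. Its debts end at $4.8MH$ or more.
2. Repeat the following block $\lceil5M\rceil$ times. If $\mathcal B$ is not short, then $\mathcal A$ is, and we apply Lemma 4(b). If $\mathcal A$ then leads, $\mathcal B$ is short. If $\mathcal B$ leads, spend one hyperperiod with $\mathcal A$ faded and $\mathcal B$ good, which makes $\mathcal B$ short by Lemma 4(a). Once $\mathcal B$ is short, end the block by fading all clients for one hyperperiod.
3. Apply Lemma 4(b) to a short class. Then give the leading class good channels and fade the other. By Lemma 4(a), the sharing becomes $S^{\mathcal A}$ or $S^{\mathcal B}$.

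A block in stage 2 lasts at most three hyperperiods. It raises the debts of $\mathcal B$ by at least $0.47H$ and lowers those of $\mathcal A$ by at most $0.03H$. So the debts of $\mathcal A$ stay above $2M$ throughout stage 2, and all four debts are at least $2M$ at its end. After stage 3 they are at least $2M-0.02H\ge M+H$, and the state is in the trap.

The stages take at most $40M$ hyperperiods. Each prescribed hyperperiod has conditional probability at least $200^{-4H}$. The starting state was arbitrary, so $N<\infty$ almost surely and

$$\mathbb EN\le40M\cdot200^{160HM}=e^{O(1/\eta)}.$$

**Lower bound on $N$.** Use a static policy with positive slack. Put

$$\rho=\eta^{-1}\min\{\nu/\Gamma^2,\ 1/\Gamma\},\qquad L_t=q_t^2/2+d_t/\eta.$$

Take $\eta$ so small that $\rho\ge\max\{\bar q,\ q_0,\ H^2Y^2/(2\nu),\ 5HY\}$ and $\rho^2\ge D^2/(2\eta)$. By Lemma 1, $L_{l+1}-L_l\le q_l\xi_l$ whenever $\rho\le q_l\le2\rho$.

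Let $t$ be the first time with $q_t>2\rho$, and let $s-1$ be the last earlier time with $q_{s-1}\le\rho$. By (9), $q_s\le1.2\rho$ and $t-s\ge\rho/(2HY)$. Also

$$L_t-L_s\ge2\rho^2-0.72\rho^2-D^2/(2\eta)\ge0.$$

Apply Lemma 2(b) with $\rho'=2\rho$ and $h=0$, and sum over the values of $s$ and $t-s$. This gives

$$\Pr\{t\le m\}\le m\sum_{j\ge\rho/(2HY)}e^{-\theta\nu j/2}=m\,e^{-\Omega(1/\eta)}.$$

Before time $t$, each update moves the sharing by at most $2\eta\Gamma\rho\le2$, whereas $\|S^{\mathcal A}-S^{\mathcal B}\|=\sqrt8$. Hence $N\ge t$, and $\mathbb EN\ge e^{\Omega(1/\eta)}$. ∎

## Appendix C: Proof of Theorem 2

### A. Sufficiency

Assume (5), and use a static policy with positive slack. Since $a$ is positive, eventually monotone and tends to zero, it is nonincreasing on some $[q^*,\infty)$. Define

$$\Phi(q)=\int_0^qa(\max\{z,q^*\})\,dz,\qquad L_t=\Phi(q_t)+d_t.$$

By (5), $\Phi$ is a concave increasing bijection of $\mathbb R$. Write $a_t=a(q_t)$. For $q_t\ge q^*$,

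$$\Phi(q_{t+1})-\Phi(q_t)\le a_t(q_{t+1}-q_t)\le\eta_t(q_{t+1}^2-q_t^2)/2.$$

Since $a(q)\to0$, the last two terms in Lemma 1 sum to at most $2\nu q_t$ when $q_t$ is large. Therefore, for large $q_t$,

$$L_{t+1}\le L_t+a_t\xi_t,\qquad a_tb\le1.\tag{12}$$

This drift may be very weak, so we change scale. Let $K=1+D^2/2$, and put

$$\psi(\ell)=\Phi^{-1}(\ell-K),\qquad\Psi(\ell)=\int_{-\infty}^\ell e^{\theta\psi(z)}dz.$$

The integral converges because $\psi$ is affine and increasing near $-\infty$.

For $\ell\le L_t+1$ we have $\psi(\ell)\le q_t$, and the slope of $\Phi$ below $q_t$ is at least $a_t$. So $\psi$ is $(1/a_t)$-Lipschitz on $(-\infty,L_t+1]$. With $\rho=\psi(L_t)$, (12) gives, for either sign of $\xi_t$,

$$\Psi(L_{t+1})-\Psi(L_t)\le a_t\int_0^{\xi_t}e^{\theta\psi(L_t+a_tz)}dz\le a_te^{\theta\rho}\,\frac{e^{\theta\xi_t}-1}\theta.$$

By Lemma 2(a), the conditional mean of the right side is at most $-\nu a_te^{\theta\rho}$.

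We have $\Phi(\rho)\ge\Phi(q_t)-K$, so $\rho$ is large when $q_t$ is large. Put $R=e^{\theta\rho/3}$. By (5), for large $q_t$,

$$\Phi(R)\ge\Phi(\rho)+K+1\ge\Phi(q_t)+1.$$

Thus $R\ge q_t$, and concavity gives $a_tR\ge1$. It follows that $a_te^{\theta\rho}=a_tR^3\ge q_t^2$.

When $q_t$ is below any fixed level, $L_{t+1}$ is bounded by (9). Hence there is a constant $C$ such that, in every state,

$$\mathbb E_t\Psi(L_{t+1})\le\Psi(L_t)-\nu q_t^2+C.$$

Since $\Psi\ge0$, summing gives $\sum_{t<m}\mathbb Eq_t^2=O(m)$, which implies stability. Summing over dyadic blocks gives $\sum_{t\ge1}\mathbb Eq_t^2/t^2<\infty$. So $q_t/t\to0$ almost surely, and the guarantee holds.

### B. Necessity of the first condition

Suppose that $a$ does not tend to zero. By monotonicity, $a(q)\ge a_0>0$ for large $q$. Use $\mathcal I(\sigma,1,1/200)$ with $\sigma=6/a_0$.

Fade all clients for the first $m$ hyperperiods. By Lemma 3(b), the sharing stays at $S^{NO}$, and all debts reach $0.49\sigma Hm$. Then take one hyperperiod with $\mathcal A$ faded and $\mathcal B$ good. We claim that, for large $m$, the sharing is afterwards $S^{\mathcal A},S^{\mathcal B},S^{\mathcal A},\dots$, whatever the channels.

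As long as this pattern holds, (11) shows that the debts at the start of a hyperperiod are within $\sigma H$ of each other and at least $(0.49m-0.01)\sigma H$. For large $m$, each debt therefore satisfies $P_v-2V\ge q_t/3$. In each hyperperiod from the $(m+1)$th on, one class has $cx\le1$ and the other has $cx\ge3/2$. For $v$ in the first and $w$ in the second,

$$\eta_t(g_v-g_w)\ge\eta_t\sigma H(P_v-2V)\ge a_0\sigma H/3\ge2.$$

Lemma 3(c) continues the pattern. So the debts grow linearly with positive probability, and the policy is not stable.

On this path the multipliers are unique except at $x_v=0$, where a larger choice only strengthens the inequality. This failure, which covers constant steps, thus occurs for every choice of optimal multipliers.

### C. Necessity of the second condition

We may now assume that $a$ eventually decreases to zero. Suppose there are $\beta,K>0$ and arbitrarily large $\rho$ with $\int_\rho^{e^{\beta\rho}}a\le K$. Use $\mathcal I(\sigma,T,1/2)$, with $\sigma=100/\beta$ and an integer $T\ge\sqrt{3000K}$. Put $\delta=0.09\sigma H$, fix $v\in\mathcal A$, and take such a $\rho$.

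Consider the following event.

- All clients are faded for the first $m=\lceil(\rho+\delta)/(0.49\sigma H)\rceil$ hyperperiods.
- For every $k$, client $v$ is faded in at least $k/4$ of the next $k$ periods.

The first part has probability at least $200^{-4Hm}$. The second is independent of the first and has a fixed positive probability, since a random walk with positive drift can stay nonnegative forever. As $4\ln(200)/0.49<44$, the event has probability at least $p_0e^{-\beta\rho/2}$, where $p_0>0$ does not depend on $\rho$.

Let $J=\lfloor(e^{\beta\rho}-\rho)/\delta\rfloor$. We show by induction that, on this event,

$$x_v(S_{m+l})\le1.1T,\qquad P_{m+l,v}\ge\rho+\delta(l+1)\qquad(0\le l\le J).\tag{13}$$

Lemma 3(b) gives the case $l=0$. Suppose that (13) holds for all indices below $l$. During those $l$ hyperperiods, client $v$ has $y_v\ge0.39\sigma$ when faded and $y_v\ge-0.01\sigma$ otherwise. Its debt therefore rises by at least $\delta l$, which is the second inequality.

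For large $q_t$, (11) bounds each of the eight coordinates of $g_t$ by $6\sigma Hq_t/T$. So one update changes $x_v$ by at most $\sqrt2\,\eta_t\|g_t\|\le24\sigma Ha(q_t)/T$. Consequently,

$$x_v(S_{m+l})-T\le\frac{24\sigma H}T\sum_{j=1}^la(\rho+\delta j)\le\frac{24\sigma HK}{T\delta}\le0.1T.$$

This proves (13). The average of $\mathbb Eq_t$ over the first $m+J$ hyperperiods is therefore at least

$$p_0e^{-\beta\rho/2}\,\frac{\delta J^2}{2(m+J)}.$$

This tends to infinity along the chosen values of $\rho$, so the policy is not stable. ∎

## Appendix D: Proof of Theorem 3

For any static policy, define

$$W_t=\frac{q_t^2}2-\frac{G_t}{4D^2}(D^2-2d_t),\qquad\text{so that}\qquad\frac{q_t^2}2-\frac{G_t}4\le W_t\le\frac{q_t^2}2.\tag{14}$$

Since $\eta_t=2D^2/G_t$,

$$W_{t+1}-W_t=\frac{q_{t+1}^2-q_t^2}2+\frac{d_{t+1}-d_t}{\eta_t}-(G_{t+1}-G_t)\frac{D^2-2d_{t+1}}{4D^2}.$$

Now use Lemma 1, $q_t^2\le G_t$ and $G_{t+1}\ge G_t-1$. They give

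$$W_{t+1}-W_t\le X_t+B,\qquad B=\tfrac12H^2Y^2+D^2\Gamma^2+\tfrac14.\tag{15}$$

The function $W_t$ can be negative. However, it is large whenever $G_t=q_t^2$, and we use this to bound $G_t$.

**High peaks are rare.** Use the static policy with slack $\epsilon$. Let

$$\rho_0=\big\lceil\max\{\bar q,\ B/(2\nu),\ 5HY\}\big\rceil=O(1+V).$$

By (15), $W_{l+1}-W_l\le q_l\xi_l$ whenever $q_l\ge\rho_0$.

Call $t\ge1$ a *peak* if $G_t=q_t^2$. For an integer $\rho\ge\rho_0$, let $E(t,\rho)$ be the event that $t$ is a peak and $2\rho\le q_t<2\rho+2$. On this event, $W_t\ge\rho^2$ by (14). Also, for $t-j\le l<t$,

$$q_l^2\le G_l\le G_t+j\le16\rho^2+j\le25\rho^2j.\tag{16}$$

Suppose first that $q_l\le\rho$ for some $l<t$. Let $s-1$ be the last such time, and put $j=t-s$. Then $j\ge\rho/(2HY)$ and $W_s\le(1.2\rho)^2/2\le W_t$. Thus $\sum_{l=s}^{t-1}q_l\xi_l\ge0$. By (16) and Lemma 2(b) with $\rho'=5\rho\sqrt j$, this case has probability at most

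$$p(\rho)=\sum_{j\ge\rho/(2HY)}e^{-\theta\nu\sqrt j/5}.$$

The function $p$ decays faster than any power of $\rho$, and it does not depend on $t$, $V$ or the initial state.

In the remaining case, $q_l>\rho$ for all $l<t$. This requires $\rho<q_0$, and it implies $\sum_{l<t}q_l\xi_l\ge-q_0^2/2$. By Lemma 2(b) with $\rho'=5\rho\sqrt t$, its probability tends to zero as $t\to\infty$. We conclude that

$$\Pr E(t,\rho)\le p(\rho)\ \text{ if }\rho\ge q_0,\qquad\limsup_{t\to\infty}\Pr E(t,\rho)\le p(\rho)\ \text{ in all cases}.\tag{17}$$

**Proof of (6).** Either $G_t=G_0-t$, or $G_t=q_l^2-(t-l)$ for the last peak $l\le t$. In the second case $t-l\le q_l^2$. So, for every integer $\rho_1\ge\rho_0$,

$$\mathbb EG_t\le(G_0-t)_++4\rho_1^2+\sum_{\rho\ge\rho_1}16\rho^2\sum_{l=\max\{1,\,t-16\rho^2\}}^t\Pr E(l,\rho).$$

The series $\sum_{\rho\ge1}\rho^4p(\rho)$ converges, and $G_0\ge q_0^2\ge1+V^2$. Taking $\rho_1=\max\{\rho_0,\lceil q_0\rceil\}$ and using (17) gives the first bound in (6). Taking $\rho_1=\rho_0$ and letting $t\to\infty$ gives the second, since only finitely many $\rho$ lie below $q_0$.

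In particular, $\sum_{t\ge1}\mathbb Eq_t^2/t^2<\infty$. So $q_t/t\to0$ almost surely, and the guarantee holds.

**Proof of (7) and (8).** The process $G_t$ does not depend on the static policy used for comparison. For any static policy, summing (15) over $\mathcal W$ and using (14) and (6) gives

$$\sum_{t\in\mathcal W}\mathbb EX_t\ge-mB-CG_0.$$

If $\mathbb Ey^\circ\le0$, then $\mathbb EX_t\le V\sum_{k\in\mathcal P_t}\mathbb Eu(k)-HV\,\mathbb Eu^\circ$, because $P_t$ is independent of the states in $\mathcal P_t$. Taking the supremum over such policies gives (7). For the policy with slack $\epsilon$, we have $\mathbb EX_t\le H(V\Delta-\epsilon\,\mathbb E\|P_t\|_1)$, which gives (8). ∎

## References

[1] S. A. George and V. Joseph, "Adaptive bandwidth sharing for optimizing QoE of real-time video," arXiv:2506.09197, 2025.

[2] I-H. Hou, V. Borkar and P. R. Kumar, "A theory of QoS for wireless," *IEEE INFOCOM*, 2009.

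[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] H. Yu and M. J. Neely, "Learning aided optimization for energy harvesting devices with outdated state information," arXiv:1801.03572, 2018.

[5] H. Yu, M. J. Neely and X. Wei, "Online convex optimization with stochastic constraints," arXiv:1708.03741, 2017.

[6] A. Nedić and A. Ozdaglar, "Subgradient methods for saddle-point problems," *J. Optim. Theory Appl.*, vol. 142, 2009.

[7] M. Mahdavi, R. Jin and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, 2012.

[8] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," *NeurIPS*, 2024.

[9] K. Yu, J. Lee and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480, 2026.

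[10] S. Rajagopalan, D. Shah and J. Shin, "Network adiabatic theorem: An efficient randomized protocol for contention resolution," *ACM SIGMETRICS*, 2009.

[11] J. Ghaderi, S. Borst and P. Whiting, "Queue-based random-access algorithms: Fluid limits and stability issues," *Stochastic Systems*, vol. 4, 2014.

[12] M. Baelde, "Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs," arXiv:2610.23788, 2026.

[13] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," *ICLR*, 2015.

[14] S. J. Reddi, S. Kale and S. Kumar, "On the convergence of Adam and beyond," *ICLR*, 2018.

[15] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[16] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.
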